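# Replica-symmetry breaking in mixed *p*-spin Ising glasses without a uniform field: Phase transitions cannot accumulate at positive temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order-parameter function of a mean-field spin glass may contain discrete steps and continuous parts, and its form changes at phase transitions. We consider all Ising mixed $p$-spin models with an analytic covariance function and no uniform external field. A centered Gaussian random field is allowed. We prove that such a model has only finitely many phase transitions in any compact range of positive temperatures. Between them the free energy is real analytic and the pattern of replica-symmetry breaking is fixed. At each transition the order parameters follow power laws with rational exponents. These statements follow from a stronger one: in every compact analytic family of such models, the free energy and the whole order-parameter function are definable in an o-minimal structure. The proof continues the Parisi equation to complex fields and sums the perturbation expansion in the lengths of the discrete and continuous parts.

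## I. Introduction

The equilibrium state of a mean-field spin glass is described by Parisi's order parameter [1], a probability measure on the overlaps. The free energy is the minimum of a functional of this measure [2,3], and the minimizer is unique [4]. Phases are distinguished by its form. One atom means replica symmetry, several atoms mean discrete replica-symmetry breaking (RSB), and an interval in the support means continuous RSB.

Janiš, Kauch and Klíč [5] proposed an expansion that attaches a continuous part to a one-step solution, with the purpose of following transitions between the two kinds of RSB in general models. They gave formulas for the order-parameter function and its slope, and noted that the sign of the slope is not guaranteed. Their scheme, like expansions at the critical temperature [6], presupposes that a phase of one fixed form occupies an interval next to a transition. Expansions in the distance from a transition presuppose in addition that the order parameters follow power laws. Neither assumption follows from convexity of the variational problem.

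The rigorous phase diagram is known for particular interactions. Lopatto determined the support of the Parisi measure of the Sherrington–Kirkpatrick (SK) model [7,8]. Zhou established the two transitions of the pure $p$-spin model [9]. General mixtures are richer: Aronow and Lopatto constructed $k$-step phases and transitions between them for every $k$ [10]. For arbitrary mixtures, Auffinger and Chen proved that the measure has a smooth density inside any interval of its support [11]. For spherical spins, Jagannath and Tobasco reduced the problem to finitely many parameters by a rule of signs for an explicit analytic function [12]. No such explicit function is available for Ising spins.

There is also an analytic obstacle. The functional is smooth but not analytic where two levels of the hierarchy merge. Already $\mathbb E\log\cosh(\sqrt\ell Z)$, with $Z$ standard Gaussian, has a divergent series at $\ell=0$. A term such as $e^{-1/\ell}\sin(1/\ell)$ would be invisible in every order of perturbation theory and could produce infinitely many transitions.

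Our aim is to exclude such behavior for all Ising mixed $p$-spin models with an analytic covariance, no uniform field and positive temperature. We prove that every compact analytic family of these models splits into finitely many analytic cells. On each cell the free energy is analytic and the form of the Parisi measure is constant. In particular, transitions in temperature are isolated, and their exponents are rational.

Section II introduces the functional and its stationarity equations. In Sec. III we continue the Parisi equation to complex fields. We use this in Sec. IV to exclude degeneracy of infinite order, and in Sec. V to cut the minimizer into boundedly many pieces. The expansion in the lengths of the pieces is summed in Sec. VI. The main theorem and its consequences are proved in Sec. VII, and Sec. VIII states what remains open.

## II. Free-energy functional and stationarity equations

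Let $H_N$ be the centered Gaussian process on $\{\pm1\}^N$ with covariance $N\xi(\sigma\cdot\sigma'/N)$, where
$$\xi(t)=\sum_{p\ge1}c_pt^p,\qquad c_p\ge0,\qquad \xi''\not\equiv0 .$$
The temperature is absorbed in $\xi$. The term $p=1$ is a centered Gaussian random field.

**Standing assumption.** The mixture $\xi=\xi_\lambda$ depends on a parameter $\lambda$ in a compact box $\Lambda\subset\mathbb R^d$. The map $(\lambda,t)\mapsto\xi_\lambda(t)$ is real analytic near $\Lambda\times[0,1]$.

One example is $\beta^2\xi$ with $0<\beta_1\le\beta\le\beta_2$, where the series $\xi$ has radius of convergence greater than one. Another is a polynomial mixture with its coefficients as parameters.

We use $s=\xi'(t)$ as the time variable. Put $S_0=\xi'(0)$ and $S=\xi'(1)$, and let $q:[S_0,S]\to[0,1]$ be the inverse of $\xi'$. A probability measure $\mu$ on $[0,1]$ is encoded by $\alpha(s)=\mu([0,q(s)])$, with $\alpha=0$ before $S_0$ and $\alpha=1$ after $S$. Writing $u_j=\partial_x^ju$, the Parisi equation and functional are
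$$\partial_su+\tfrac12(u_2+\alpha u_1^2)=0,\qquad u(S,x)=\log\cosh x,\tag{1}$$
$$\mathcal P(\alpha)=\log2+u(0,0)-\tfrac12\int_{S_0}^S\alpha(s)q(s)\,ds .\tag{2}$$
For $s>S$ we set $u=\log\cosh x-(s-S)/2$, so all models of the family live on one time interval. Let $P_t=e^{t\partial_x^2/2}$. If $\alpha=m>0$ on $(s,s')$, then $e^{mu(s)}=P_{s'-s}e^{mu(s')}$.

Let $dX=\alpha u_1(s,X)\,ds+dW$ with $X_0=0$. For a polynomial $Q$ in $u_1,u_2,\dots$, put $M_Q(s)=\mathbb EQ(s,X_s)$. Differentiation of (1) defines polynomials $Q^0,Q^1$ by
$$(\partial_s+\tfrac12\partial_x^2+\alpha u_1\partial_x)Q=Q^0+\alpha Q^1.\tag{3}$$
We use the following known facts.

**(F1)** [11,13; see also 7, Sec. 2.] For nondecreasing $\alpha$ with values in $[0,1]$, the function $u$ is even, $|u_1|<1$ and $0<u_2\le1$. Each $u_j$, $j\ge1$, is continuous and bounded uniformly in $\alpha$. The functions $u_j$ and $M_Q$ converge uniformly when $\alpha$ converges in $L^1$. Each $M_Q$ is Lipschitz, and $M_Q'=M_{Q^0}+\alpha M_{Q^1}$ almost everywhere.

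**(F2)** [2–4.] The free energy $F(\lambda)=\lim N^{-1}\mathbb E\log\sum_\sigma e^{H_N(\sigma)}$ equals $\min\mathcal P$. The minimizer $\mu_\lambda$, or $\alpha_\lambda$, is unique. By compactness and uniqueness, $\lambda\mapsto\alpha_\lambda$ is continuous in $L^1$.

**(F3)** [14,15.] For the minimizer, let $G$ be the primitive of $q-M_{u_1^2}$ on $[S_0,S]$ whose minimum is zero. Then $G$ vanishes on the support of $d\alpha$.

Since $G'(S)>0$ and $G'(S_0)\le0$, the derivative $G'$ also vanishes at every support point. Wherever $\xi''(q(s))>0$, differentiation gives
$$G''=q'-M_{u_2^2},\qquad G'''=B\,(\alpha-R)\quad\text{a.e.},\tag{4}$$
where
$$B=2M_{u_2^3},\qquad R=\frac{M_{u_3^2}-q''}{B}.$$

Consider the ring of expressions generated by the $M_Q$, the derivatives of $q$, and $1/B$. Define two derivations on it by
$$D_iM_Q=M_{Q^i},\qquad D_0q^{(j)}=q^{(j+1)},\qquad D_1q^{(j)}=0 .$$
The time derivative is $D_0+\alpha D_1$. Put $R_0=R$ and $R_{j+1}=(D_0+RD_1)R_j$. Then
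$$R_j'=R_{j+1}+(\alpha-R)\,D_1R_j .\tag{5}$$
For example,
$$BR_1=M_{u_4^2}-12R\,M_{u_2u_3^2}+6R^2M_{u_2^4}-q'''.\tag{6}$$
For the SK model, $R$ and $R_1$ are the expressions for the order-parameter function and its slope in Ref. [5], up to scaling and the direction of time.

We also need a norm that counts one derivative $\partial$ in an auxiliary variable as two derivatives in $x$:
$$\|f\|_b=\sum_{n\ge0}\frac{\delta^n}{n!}\max_{2k+j=n}b^{-k}\sup|\partial^k\partial_x^jf|,\qquad 0<\delta\le1\le b.\tag{7}$$
It is submultiplicative by the Leibniz rule, because the coefficients of $(1+t^2)^k(1+t)^j$ are at most those of $(1+t)^{2k+j}$. Below, $K$ denotes constants that may change from line to line.

## III. Parisi equation in complex fields

In this section $\alpha$ is any right-continuous nondecreasing function with values in $[0,1]$.

Call $f$ a *Gaussian mixture* if $f(x)=\int_{[0,\infty)}e^{-ax^2/2}\nu(da)$ for a finite positive measure $\nu$. By Bernstein's theorem, a continuous even $f$ has this form exactly when $f(\sqrt y)$ is completely monotone. The class is closed under sums, products, $P_t$, and pointwise limits that are continuous. We use the standard facts on Bernstein functions from Ref. [16].

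**Lemma 1.** *For every $s$ the following hold.*

*(a) $u_2(s,\cdot)$ is a Gaussian mixture.*

*(b) There is a nonzero Lévy measure $\Pi_s$ on $(0,\infty)$ such that*
$$u(s,x)-u(s,0)=\int(1-e^{-ax^2/2})\,\Pi_s(da).$$
*For $c>0$, $e^{-cu(s,\cdot)}$ is a Gaussian mixture whose mixing measure has unbounded support.*

*(c) $e^{mu}u_2(s,\cdot)$ is a Gaussian mixture for $0\le m\le\alpha(s)$.*

Low-order inequalities of this kind, such as concavity of $u$ in $x^2$, appear in Refs. [7,8].

*Proof.* (a) Let $\mathcal V$ be the cone of odd functions whose derivative is a Gaussian mixture. If $f\in\mathcal V$, then $f(x)/x=\int_0^1f'(\theta x)\,d\theta$ is a mixture. Hence $f^2$, as a function of $x^2$, has the completely monotone derivative $f'f/x$, so it is a Bernstein function. A completely monotone function of a Bernstein function is completely monotone. By the chain rule, $\mathcal V$ is therefore closed under composition.

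The cone contains the identity. It also contains $\tanh$, since
$$\cosh^{-2}x=\prod_{k\ge1}\Bigl(1+\frac{x^2}{\pi^2(k-1/2)^2}\Bigr)^{-2}.$$

On an interval where $\alpha=m$, consider $Tf=P_\varepsilon[f\circ(\mathrm{id}+\varepsilon mf)]$. This map preserves $\mathcal V$. By (1), $Tu_1(s)=u_1(s-\varepsilon)+O(\varepsilon^2)$ uniformly in $x$. Since $u_1$ is 1-Lipschitz,
$$\|Tf-Tu_1(s)\|_\infty\le(1+\varepsilon)\|f-u_1(s)\|_\infty .$$
The iterated scheme thus converges uniformly to $u_1$ as $\varepsilon\to0$. Its derivatives converge on $(0,\infty)$ by concavity. This proves (a) for step functions $\alpha$, and (F1) gives the general case.

(b) As a function of $x^2/2$, $u$ has the completely monotone derivative $u_1/x$, which tends to zero at infinity. The formula is its Lévy–Khintchine representation. The mixing measure of $e^{-cu}$ is a multiple of an infinitely divisible law with nonzero Lévy measure, so its support is unbounded.

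(c) Let $\alpha$ be a step function and put $f=e^{\alpha u}u_2$. Between jumps,
$$-\partial_sf=\tfrac12f_{xx}+\alpha u_2f .$$
By (a), every term in the Dyson series of this equation preserves Gaussian mixtures. At a jump, going backward, $f$ is multiplied by $e^{-cu}$ with $c>0$. The terminal value is a negative power of $\cosh$. Thus $f$ is always a mixture, and so is $e^{mu}u_2$ for $m\le\alpha(s)$. Approximate a general $\alpha$ from above by step functions. ∎

Lemma 1 controls $u$ in the double sector $|\mathrm{Im}\,x|\le|\mathrm{Re}\,x|$. We need a margin of fixed width around it. Put
$$\Omega_w=\{x\in\mathbb C:|\mathrm{Im}\,x|<w+|\mathrm{Re}\,x|\}.$$

**Lemma 2.** *There are $w,K>0$, depending only on the length of the time interval, such that $u(s,\cdot)$ is holomorphic on $\Omega_w$ and $|u(s,x)-x|\le K$ on its right half.*

*Proof.* By Montel's theorem it suffices to obtain uniform bounds for step functions with values in $(0,1]$.

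*Step 1: a horizontal strip.* The inequality $|\mathrm{Im}\,u(s,x)|\le|\mathrm{Im}\,x|$ holds for $\log\cosh x$ on $|\mathrm{Im}\,x|<\pi/2$. It is preserved by $u\mapsto m^{-1}\log P_te^{mu}$ for $m\le1$, because on each horizontal line $e^{mu}$ takes values in a convex cone of opening less than $\pi$. Interior estimates for harmonic functions now bound $u_2$ on $|\mathrm{Im}\,x|\le1$. If $\nu$ is the mixing measure of $u_2$, summing the Taylor series at zero gives
$$\int e^{a/2}\nu(da)=u_2(s,i)\le K .$$

*Step 2: a hyperbolic region.* Put $g=u-x+\log2-\frac12\int_s^S\alpha$, so that $g(S,x)=\log(1+e^{-2x})$. On a step of height $m$ with right end $s'$, the function $\eta=(e^{mg}-1)/m$ satisfies
$$\eta(s,x)=\bigl(P_{s'-s}\eta(s')\bigr)\bigl(x+m(s'-s)\bigr).\tag{8}$$
Hence $g=O(e^{-2x})$ as $x\to+\infty$, and $g(x)=\int_0^\infty r\,u_2(x+r)\,dr$. In particular, $\int a^{-1}\nu(da)=g(s,0)\le K$.

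On $\mathcal H=\{\mathrm{Re}\,x\ge0,\ \mathrm{Re}\,x^2\ge-1\}$ we have
$$|e^{-a(x+r)^2/2}|\le e^{a/2-ar\,\mathrm{Re}\,x-ar^2/2}.$$
The integral formula therefore continues $g$ to $\mathcal H$, with
$$|g|\le K,\qquad |g_x|\le K/\mathrm{Re}\,x,\qquad |g_{xx}|\le K.\tag{9}$$

*Step 3: the margin.* Take $y_0$ large and $w=1/(2y_0)$. Fix $\omega\in[\pi/6,\pi/4)$ and put
$$\mathcal W=\{|\mathrm{Im}\,x|<(w+|\mathrm{Re}\,x|)\tan\omega\}.$$
The points of its right half with $|\mathrm{Im}\,x|\le y_0$ lie in $\mathcal H$. The rest of its first quadrant lies in
$$\mathcal W_+=\{d+e^{i\omega}y:\ d>-w,\ y\ge y_0\}.$$
We prove three claims by backward induction over the steps:

- $u$ is holomorphic on $\mathcal W$;
- $|g|\le1$ on $\mathcal W_+$;
- $g=O(e^{-2\mathrm{Re}\,x})$ on the right half of $\mathcal W$, with a constant that need not be uniform.

They hold at time $S$. Suppose that they hold from $s'$ on. Evenness of $u$ gives $\eta(s',x)=O(e^{-2\mathrm{Re}\,x})$ throughout $\mathcal W$. In (8), move the contour to the broken line $r+i\theta(w+|r|)$, $|\theta|<\tan\omega$, through the evaluation point. Its slopes are smaller than one, so the kernel has Gaussian decay along it. Thus the entire function $\eta(s,\cdot)$ is $O(e^{-2\mathrm{Re}\,x})$ on the right half of $\mathcal W$ throughout the new step.

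Fix $s_*$ in this step and $d>-w$. For $s\ge s_*$ put
$$Y(s,y)=\eta\Bigl(s,\ d+\int_{s_*}^s\alpha+e^{i\omega}y\Bigr),\qquad \mathcal E(s)=\int_{y_0}^\infty(|Y|^2+|Y_y|^2)\,dy .$$
Between jumps, $-Y_s=\frac12e^{-2i\omega}Y_{yy}$. Since $\cos2\omega>0$, integration by parts and (9) give
$$-\mathcal E'\le|Y_y|\,(|Y|+|Y_{yy}|)\big|_{y=y_0}\le K/y_0 .$$
At the jumps we have $|g|\le1$ by induction. A jump of size $\Delta m$ therefore multiplies $\mathcal E$ by at most $e^{K|\Delta m|}$. Also $\mathcal E(S)\le Ke^{-y_0}$. Consequently
$$\sup_{y\ge y_0}|Y(s_*,y)|^2\le\mathcal E(s_*)\le K/y_0,$$
with $K$ independent of $y_0$, $\omega$, $d$ and the steps.

For large $y_0$ this gives $|\eta|\le1/2$ on $\mathcal W_+$. Then $m^{-1}\log(1+m\eta)$ is holomorphic there and bounded by one. It agrees with $g$ on $\mathcal H\cap\mathcal W_+$, since both tend to zero along horizontal half-lines. Conjugation and evenness complete the induction. Finally let $\omega\uparrow\pi/4$. ∎

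The law of $X_s$ has a matching representation. We use the convention $\alpha(0-)=0$.

**Lemma 3.** *Let $m>0$ and $\alpha(s_0-)\le m\le\alpha(s_0)$. There is a finite positive measure $\kappa$ on $[0,s_0]$ such that, for bounded $f$,*
$$\mathbb Ef(X_{s_0})=\int\kappa(dv)\,P_v[e^{mu(s_0)}f](0).\tag{10}$$
*If $\alpha(s)<m$ for all $s<s_0$, then $\kappa([0,\tau))>0$ for every $\tau>0$. If $\alpha=m$ on $[s_0-\tau,s_0)$, the corresponding measure at time $s_0-\tau$ is $\kappa$ translated by $-\tau$.*

*Proof.* Let $\rho$ be $d\alpha$ on $[0,s_0)$, together with mass $m-\alpha(s_0-)$ at $s_0$. By Girsanov's theorem and Itô's formula, the law of $X$ on $[0,s_0]$ has density
$$\exp\Bigl(mu(s_0,W_{s_0})-\int u(r,W_r)\,\rho(dr)\Bigr)$$
with respect to Wiener measure. This is the factorization also used in Ref. [7].

By Lemma 1(b), the factor containing $\rho$ is a constant times the average of $\exp(-\frac12\sum_ja_jW_{r_j}^2)$ over a Poisson process $(r_j,a_j)$ with intensity $\rho(dr)\Pi_r(da)$. For fixed Poisson points, this weight turns Wiener measure into a positive multiple of a centered Gaussian measure. Let $v\le s_0$ be the variance of $W_{s_0}$ under it. Averaging gives (10). The translation property follows from independence of the last increment.

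If $\alpha<m$ before $s_0$, then $\rho$ charges $(s_0-\varepsilon,s_0]$ for every $\varepsilon>0$. For some $a_0>0$ and every $n$, there are then with positive probability $n$ points with $r_j>s_0-\varepsilon$ and $a_j\ge a_0$. Let $\bar W$ be the mean of these $W_{r_j}$. Under the Gaussian measure above, $\bar W$ has variance at most $1/(na_0)$, and $W_{s_0}-\bar W$ has variance at most $\varepsilon$. Hence $v\le2\varepsilon+2/(na_0)$, which can be made arbitrarily small. ∎

## IV. Order of degeneracy at a marginal point

Call $(s_0,m)$ *flat* if $m>0$, $\alpha(s_0-)\le m\le\alpha(s_0)$, $\xi''(q(s_0))>0$, and
$$(D_0+mD_1)^k\bigl(q'-M_{u_2^2}\bigr)(s_0)=0\qquad\text{for all }k\ge0 .$$
Thus a step of height $m$ inserted at $s_0$ would be marginally stable to all orders.

**Proposition 4.** *There are no flat points.*

*Proof.* Suppose that $(s_0,m)$ is flat. We construct a function of complex time whose Taylor coefficients are the derivatives of $M_{u_2^2}$ with $\alpha$ frozen at $m$. Write
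$$z=ite^{2i\omega},\qquad 0\le t\le t_0,\qquad |\omega|\le\pi/4 .$$
These points fill a closed upper half-disc. At time $z$ we place $x$ on the line $\mathbb L_\omega=e^{i\omega}\mathbb R$. On this line the heat equation becomes a Schrödinger equation and can be solved in both directions.

*Step 1: the initial function.* Put $\psi=e^{mu(s_0)}$. Lemma 2 gives $|\psi|\asymp e^{m|\mathrm{Re}\,x|}$ on $\Omega_w$. By Lemma 1(c), $\psi u_2$ is bounded on the closed double sector. Integrating twice horizontally, we find $u-x=\mathrm{const}+O(e^{-m\mathrm{Re}\,x})$ on its right half.

Apply the three-circles theorem to unit discs inside the sector, using the bound of Lemma 2 on slightly larger discs. It gives the error $O(e^{-3m\mathrm{Re}\,x/4})$ on the right half of $\Omega_{3\varepsilon}$, for small $\varepsilon>0$. Hence
$$\psi=c\cosh mx+h,\qquad |h|\le Ke^{m|\mathrm{Re}\,x|/4}\quad\text{on }\Omega_{3\varepsilon}.\tag{11}$$

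*Step 2: evolution.* Let $\gamma$ be the contour $\rho-i\,\mathrm{sgn}(\rho)\min(|\rho|,\varepsilon)$, $\rho\in\mathbb R$. For $x\in\mathbb L_\omega$ define
$$T_zf(x)=\frac{e^{i\pi/4}}{\sqrt{2\pi t}}\int_\gamma e^{-ir^2/(2t)}f(x+e^{i\omega}r)\,dr.\tag{12}$$
On $\gamma$ the exponential has modulus $e^{-|\rho|\min(|\rho|,\varepsilon)/t}$. For small $t_0$, the operator therefore preserves the exponential bounds above, uniformly in $z$.

We have $T_zf\to f$ as $t\to0$. Integration by parts gives $\partial_zT_zf=-\frac12T_zf''$, where $\partial_z=(ie^{2i\omega})^{-1}\partial_t$. Put $\psi_z=T_z\psi$. By (11) and Cauchy's estimates,
$$\psi_z=ce^{-m^2z/2}\cosh mx+T_zh,$$
$$|\partial_t^k\partial_x^jT_zh|\le K^{2k+j+1}(2k+j)!\,e^{m|\mathrm{Re}\,x|/4}.$$
After decreasing $t_0$ we also have $|\psi_z|\ge e^{m|\mathrm{Re}\,x|}/K$.

The evolved counterpart of $e^{mu}u_2^2$ is
$$N_z=\frac{(\psi_z\psi_z''-\psi_z'^2)^2}{m^2\psi_z^3}.$$
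The expression in parentheses is $O(e^{5m|\mathrm{Re}\,x|/4})$, because $\cosh^2-\sinh^2=1$. Use the norm (7) at each single point, with $\partial=\partial_t$ and small $\delta$, and invert $\psi_z$ by a geometric series. This gives
$$|\partial_t^k\partial_x^jN_z|\le K^{2k+j+1}(2k+j)!\,e^{-m|\mathrm{Re}\,x|/2}\quad\text{on }\mathbb L_\omega.\tag{13}$$

*Step 3: the averaged function.* Let $\widehat N_z$ be the Fourier transform of $y\mapsto N_z(e^{i\omega}y)$. For $\mathrm{Re}(\zeta e^{-2i\omega})\ge0$ put
$$H_z(\zeta)=\frac1{2\pi}\int_{\mathbb R}e^{-\zeta e^{-2i\omega}k^2/2}\widehat N_z(k)\,dk .$$
For $\zeta\ne0$ this equals $(2\pi\zeta)^{-1/2}\int_{\mathbb L_\omega}e^{-x^2/(2\zeta)}N_z(x)\,dx$. With $\kappa$ from Lemma 3, define
$$\Phi(z)=\int\kappa(dv)\,H_z(v+z).$$
This is allowed because $\mathrm{Re}((v+z)e^{-2i\omega})=v\cos2\omega\ge0$. By dominated convergence, $\Phi$ is continuous in $(t,\omega)$.

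It is also holomorphic in the open half-disc. To see this, put $\chi=\sqrt t\,e^{i\omega}$, so that $z=i\chi^2$. Then
$$T_zf(\chi y)=\frac{e^{i\pi/4}}{\sqrt{2\pi}}\int_{\gamma/|\chi|}e^{-ir^2/2}f(\chi(y+r))\,dr .$$
Cauchy's theorem allows us to keep this contour fixed when $\chi$ varies slightly. Thus $N_z(\chi y)$ is holomorphic in $\chi$ for each real $y$. Substituting $x=\chi y$ in the second formula for $H_z$ proves the claim.

Each derivative $\partial_z$ of $\Phi$ replaces $N_z$ by $(\partial_z+\frac12\partial_x^2)N_z$. Since $\|\widehat f\|_1\le K(\|f\|_1+\|f''\|_1)$, estimate (13) gives
$$|\partial_t^k\Phi|\le K^{k+1}(2k)! .$$
At $t=0$ the line of integration can be rotated to $\mathbb R$. Equations (3) and (10) then give, on every ray,
$$\partial_z^k\Phi(0)=(D_0+mD_1)^kM_{u_2^2}(s_0).$$

By flatness and Taylor's formula, $|\Phi(z)-q'(s_0+z)|\le K(Kk|z|)^k$ for all $k\ge1$. Optimizing in $k$ bounds the difference by $Ke^{-c/|z|}$, including on the real diameter. A nonzero bounded holomorphic function has a logarithm of its boundary modulus that is locally integrable on the open diameter [17]. Therefore
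$$\Phi(z)=q'(s_0+z).\tag{14}$$
This is the classical uniqueness argument of Watson and Nevanlinna.

*Step 4: the imaginary part.* Take $z=-\tau$ with small $\tau>0$, so $\omega=\pi/4$. The kernel in (12) is now the ordinary heat kernel in $x'=x+e^{i\pi/4}r$. Both ends of the contour can be turned to the real axis inside $\Omega_{3\varepsilon}$, since far out the kernel is $O(e^{-\varepsilon|x'-x|/(2\tau)})$ in the region swept. Hence $\psi_{-\tau}=P_\tau\psi=e^{m\tilde u}$, where $\tilde u$ is obtained from $u(s_0)$ by one further Parisi step of height $m$ and length $\tau$.

The order parameter of $\tilde u$ is still nondecreasing. By Lemma 1,
$$N_{-\tau}=(e^{m\tilde u}\tilde u_2)^2e^{-m\tilde u}=\int e^{-ax^2/2}\nu_\tau(da),$$
where $\nu_\tau$ is positive and has unbounded support. For $\mathrm{Im}\,\zeta>0$, Gaussian integration gives
$$H_{-\tau}(\zeta)=\int(1+a\zeta)^{-1/2}\nu_\tau(da).$$
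The integrand has nonpositive imaginary part. Let $\zeta\to v-\tau$ and apply Fatou's lemma:
$$-\mathrm{Im}\,H_{-\tau}(v-\tau)\ge\int_{a(\tau-v)>1}\bigl(a(\tau-v)-1\bigr)^{-1/2}\nu_\tau(da).$$
The right side is nonnegative, and it is strictly positive for $v<\tau$. But $\Phi(-\tau)$ is real by (14). Thus $\kappa([0,\tau))=0$.

By Lemma 3, $\alpha=m$ on an interval to the left of $s_0$. The translation property then gives $\Phi(-\tau)=M_{u_2^2}(s_0-\tau)$ for small $\tau$. We have shown that every flat point has a left neighborhood on which $\alpha=m$ and $q'=M_{u_2^2}$.

Let $(s_1,s_0)$ be the largest such interval. Since $m>0$, we have $s_1\ge S_0$. On the interval $q'\le1$, so $\xi''(q(s_1))\ge1$. By continuity $(s_1,m)$ is flat as well, which contradicts maximality. ∎

**Corollary 5.** *Suppose that $\xi''(q(s_0))>0$, $G''(s_0)=0$ and $\alpha(s_0-)\le R(s_0)\le\alpha(s_0)$. Then $R_k(s_0)\ne0$ for some $k\ge1$.*

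*Proof.* Put $m=R(s_0)$ and $D=D_0+mD_1$. Since $DR_j=R_{j+1}+(m-R)D_1R_j$, the ideal generated by $R-m,R_1,R_2,\dots$ is stable under $D$. It contains $D(q'-M_{u_2^2})=B(m-R)$. If $m>0$ and all $R_k(s_0)$ vanished, the point would be flat.

If $m=0$, then $M_{u_3^2}=q''=-\xi'''q'^3\le0$, so both sides vanish. By Lemma 1(a), $u_3\ne0$ for $x\ne0$, and $u_4(s,0)<0$. Hence $s_0=0$ and $M_{u_4^2}(0)>0$. Moreover $q'''=-\xi''''q'^4\le0$ there. Equation (6) gives $R_1(0)>0$. ∎

## V. Discrete and continuous pieces

From now on $\alpha_\lambda$ is the minimizer. On the compact set
$$\mathcal U=\{(\lambda,s):S_0\le s\le S,\ \xi_\lambda''(q_\lambda(s))\ge1\},$$
all the expressions of Sec. II are jointly continuous and bounded. Each section of $\mathcal U$ at fixed $\lambda$ is an interval or is empty.

**Proposition 6.** *There are $n_0,k_0$ and $c_0>0$ with the following property. For every $\lambda\in\Lambda$, the interval $[S_0,S]$ can be cut into at most $n_0$ pieces, each of one of two kinds.*

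- *A* discrete *piece has $\alpha_\lambda$ constant in its interior.*
- *A* continuous piece of order $k$*, where $1\le k\le k_0$, lies in $\mathcal U$ and has $\alpha_\lambda=R$ in its interior. On it $|R_k|\ge c_0$, and none of $R_1,\dots,R_{k-1}$ changes sign.*

*Any one prescribed point can be included among the cuts.*

Here $R_1$ takes the role of the explicit function in the spherical rule of signs [12].

*Proof.* We first bound the number of gaps between support points. At both ends of a gap $G=G'=0$. Inside it $G\ge0$, and $G\not\equiv0$ by Proposition 4. Thus $G''$ takes a positive, a negative and a positive value, in this order. In each gap we mark a negative local minimum $\zeta$ of $G''$. By (4) and (5),
$$G''(\zeta)<0,\qquad \alpha(\zeta)=R(\zeta),\qquad R_1(\zeta)\le0.\tag{15}$$
The first inequality gives $q'(\zeta)<1$, so marked points lie in $\mathcal U$. Between two marked points there is a support point, where $G=G'=0$ and $G''\ge0$.

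Call a sequence $(\lambda_n,J_n)$ *crowded* if the intervals $J_n$ have marked endpoints, their lengths tend to zero, and the number of marked points in them tends to infinity. Say that it has *order* $k\ge1$ if $R_k/\rho_n\to1$ uniformly on $J_n$ for some nonzero numbers $\rho_n$.

If the number of gaps were unbounded, or infinite for some $\lambda$, there would be a crowded sequence converging to some $(\lambda_0,s_0)$. At this point $G''=0$. By (15) and (F2), $R(s_0)$ lies between $\alpha(s_0-)$ and $\alpha(s_0)$. Corollary 5 shows that the sequence has an order. Choose a crowded sequence of the smallest possible order $k$.

Write $J_n=[\zeta^-,\zeta^+]$ and $\varepsilon=|J_n|$, and put
$$H=\max_{1\le j\le k}\varepsilon^j\sup_{J_n}|R_j| .$$
Monotonicity of $\alpha$ and (15) give $|\alpha-R|\le\operatorname{osc}_{J_n}R$ on $J_n$. By (5), $\operatorname{osc}R\le H+K\varepsilon\operatorname{osc}R$. Hence $|\alpha-R|\le2H$ for large $n$.

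For $0\le y\le1$ define
$$r_0(y)=\frac{R(\zeta^-+\varepsilon y)-R(\zeta^-)}H,\qquad r_j(y)=\frac{\varepsilon^jR_j(\zeta^-+\varepsilon y)}H .$$
Then $r_j'=r_{j+1}+O(\varepsilon)$ for $j<k$. Along a subsequence, $r_k$ tends to a constant and $r_j\to\pi^{(j)}$ uniformly for $0\le j\le k$. Here $\pi$ is a polynomial of degree at most $k$, and it is nonconstant by the choice of $H$.

By the pigeonhole principle there is a crowded subsequence $J_n'\subset J_n$ that shrinks, in the coordinate $y$, to a point $y_*$. If $\pi^{(j)}(y_*)\ne0$ for some $1\le j<k$, this sequence has order $j$, contrary to minimality. Thus $\pi'=C(y-y_*)^{k-1}$ with $C\ne0$.

Choose $y_e\in\{0,1\}$ different from $y_*$, and let $\zeta$ be the corresponding endpoint of $J_n$. By (15), $\pi'(y_e)\le0$. Therefore $\pi$ is strictly decreasing between $y_*$ and $y_e$.

Take a support point $b\in J_n'$. Since $G''<0$ at the ends of $J_n'$ and $|G'''|\le KH$, we have $0\le G''(b)=o(H\varepsilon)$. Taylor's formula reads
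$$G(\zeta)=\tfrac12G''(b)(\zeta-b)^2+\tfrac12\int_b^\zeta(\zeta-s)^2B(s)\,[\alpha(s)-R(s)]\,ds .$$
Replacing $\alpha(s)$ by $\alpha(\zeta)=R(\zeta)$ can only increase the right side, for either orientation of the integral. Along a subsequence $B$ tends to a constant $B_*>0$, and so
$$\limsup\frac{G(\zeta)}{H\varepsilon^3}\le\frac{B_*}2\int_{y_*}^{y_e}(y_e-y)^2[\pi(y_e)-\pi(y)]\,dy<0 .$$
This contradicts $G\ge0$. The number of gaps is bounded.

Inside an interval of the support we have $G=0$. Hence the interval lies in $\mathcal U$, and $\alpha=R$ and $R_j'=R_{j+1}$ in its interior. Corollary 5 applies on the closure of the set of all such $(\lambda,s)$. By compactness, $\max_{1\le k\le k_0}|R_k|\ge2c_0$ there for some $k_0$ and $c_0>0$.

The $R_k$ are uniformly Lipschitz. Boundedly many cuts therefore produce intervals on each of which one $|R_k|$ is at least $c_0$. By Rolle's theorem, $R_j$ has at most $k-j$ zeros on such an interval. We cut at these zeros and at the prescribed point. ∎

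## VI. Perturbation expansion

### A. Complex lengths

We now regard the lengths of the pieces as variables. A *configuration* with $n$ pieces consists of lengths $\ell=(\ell_1,\dots,\ell_n)$ and a profile $A$ in $\mathcal B=\prod_jC[j-1,j]$, with the supremum norm. Put $L=\ell_j$ on $(j-1,j)$ and $s(\theta)=\int_0^\theta L$. The configuration represents the function $\alpha$ given by $\alpha(s(\theta))=A(\theta)$ on pieces of positive length.

In this parametrization $\phi=u_1$ solves
$$-\partial_\theta\phi=\tfrac L2\bigl(\phi_{xx}+A(\phi^2)_x\bigr),\qquad \phi(n,x)=\tanh x.\tag{16}$$
The moments are $M_Q(\theta_*)=V(0,0)$, where
$$-\partial_\theta V=L\bigl(\tfrac12V_{xx}+A\phi V_x\bigr),\qquad V(\theta_*)=Q(\phi,\phi_x,\dots)(\theta_*).\tag{17}$$
By (1) and evenness, $u(0,0)$ equals $U=\frac12\int_0^nL\,\phi_x(\theta,0)\,d\theta$.

Fix a base configuration $(\ell^0,A^0)$ with $A^0$ nondecreasing and valued in $[0,1]$. The lengths $\ell_j^0\ge0$ may vanish. Let $\mathcal C$ be the set of $\ell\in(\mathbb C\setminus\{0\})^n$ such that
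$$\operatorname{diam}\{0,\arg\ell_1,\dots,\arg\ell_n\}<2\pi/3 .$$
Put $\mathbf 1=(1,\dots,1)$ and $\partial=\sum_j\partial/\partial\ell_j$. Note that $\mathcal C+\sigma\mathbf 1\subset\mathcal C$ for $\sigma\ge0$.

**Lemma 7.** *For each $Q$ there are $\eta,K>0$ such that $U$ and $M_Q(\cdot)$ extend holomorphically to*
$$\ell\in\mathcal C,\qquad |\ell_j-\ell_j^0|<\eta,\qquad \|A-A^0\|<\eta .$$
*On this set*
$$|\partial^kU|+\|\partial^kM_Q\|_{\mathrm{Lip}[0,n]}\le K^{k+1}(2k)!,\tag{18}$$
*and $\partial_\theta M_Q=L(M_{Q^0}+AM_{Q^1})$.*

*Proof.* Choose $\omega$ with $|2\omega|<\pi/3$ and $|\arg\ell_j-2\omega|<\pi/3$ for all $j$. We solve (16) and (17) on $x=e^{i\omega}y$, $y\in\mathbb R$. We also let $\omega$ have a small imaginary part, imposing the inequalities on its real part. Use the norm (7) on functions holomorphic in $(\ell,A,\omega)$, with the supremum over these parameters and $y$.

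For $0<\vartheta\le1$, the kernel of $P=P_{\ell_j\vartheta}$ on this line has bounded $L^1$ norm. Its $x$-derivative has $L^1$ norm at most $K|\ell_j\vartheta|^{-1/2}$. Moreover $\partial(Pf)=P(\partial+\frac\vartheta2\partial_x^2)f$. The binomial formula gives
$$\|Pf\|_{b+\vartheta/2}\le K\|f\|_b,\qquad \|\ell_j\partial_xPf\|_{b+\vartheta/2}\le K\vartheta^{-1/2}\|f\|_b .\tag{19}$$
In the second bound, applying $\partial^k\partial_x^i$ produces the extra term $k\,\partial^{k-1}\partial_x^{i+1}Pf$ when $\partial$ hits the prefactor. This term has weighted order one less, so the factorial in (7) absorbs $k$. The constants stay bounded as $\ell_j\to0$.

Let $\phi^0$ be the base solution. By Lemma 2, it and each fixed $x$-derivative of it have bounded norm (7), uniformly for small $\delta$. On piece $j$, in backward time $\vartheta\in[0,1]$, the difference $f=\phi-\phi^0$ solves
$$f(\vartheta)=P_{\ell_j\vartheta}f(0)+\int_0^\vartheta P_{\ell_j(\vartheta-\vartheta')}\Bigl[\tfrac{\ell_jA}2(2\phi^0f+f^2)_x+E\Bigr](\vartheta')\,d\vartheta',$$
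where
$$E=\tfrac12(\ell_j-\ell_j^0)\phi^0_{xx}+\tfrac12(\ell_jA-\ell_j^0A^0)\bigl((\phi^0)^2\bigr)_x .$$
We have $\|E\|_b\le K(\eta+\delta^2)$.

Use the norm $\sup_\vartheta e^{-K_1\vartheta}\|f(\vartheta)\|_{b+\vartheta/2}$. By (19), the term linear in $f$ has operator norm at most $1/4$ for large $K_1$, independently of $\eta$ and $\delta$. For small data the equation is thus a contraction on a small ball. Taking $\eta$ and $\delta$ small, we solve it successively on all $n$ pieces.

After halving $\delta$, every fixed $x$-derivative of $\phi$ has bounded norm. Write $\phi V_x=(\phi V)_x-\phi_xV$. The same estimates solve the linear equation (17), uniformly in $\theta_*$. This proves (18) with the supremum norm in place of the Lipschitz norm. The formula for $\partial_\theta M_Q$ follows from (3) and Duhamel's principle, and it gives the Lipschitz bound.

The values $U$ and $M_Q$ are holomorphic in $\omega$. They do not depend on $\mathrm{Im}\,\omega$, which only reparametrizes the line. The admissible $\omega$ form a connected set, so the values do not depend on $\omega$ at all. For positive lengths we can take $\omega=0$ and recover the original quantities. ∎

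### B. Summation

For $\sigma>0$ put $\sigma_p=\sigma/(p+1)$ and
$$\mathcal D_p=\{\ell:\ |\ell_j-\ell_j^0|<\eta,\ \ \ell+\sigma_p\mathbf 1\in\mathcal C\},\qquad p=0,1,\dots$$
These open sets decrease with $p$, and each contains all nonnegative real $\ell$ near $\ell^0$. Let $z$ denote further parameters in a ball of a complex Banach space.

Call a Banach-valued function $f(\ell,z)$ *summable* if, for some $\eta$ and $\sigma$, it is the limit of bounded holomorphic functions $f_p$, defined for $\ell\in\mathcal D_p$, with
$$\|f_{p+1}-f_p\|\le K2^{-p}\qquad\text{for }\ell\in\mathcal D_{p+1}.$$
Such an $f$ is continuous at the base point. After discarding finitely many $f_p$ and shrinking $\sigma$ and the neighborhoods, all $f_p$ are close to its base value. Hence summability is preserved by maps holomorphic near that value, including products and reciprocals of invertible elements.

**Lemma 8.** *The functions $U$ and $M_Q$, the latter with values in $\mathrm{Lip}[0,n]$, are summable. When some lengths vanish, their values are the limits along $\ell+\varsigma\mathbf 1$ as $\varsigma\downarrow0$.*

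*Proof.* Let $f$ be one of these functions. We expand from the shifted point and truncate at order $p$:
$$f_p(\ell)=\sum_{k=0}^p\frac{(-\sigma_p)^k}{k!}\,\partial^kf(\ell+\sigma_p\mathbf 1).\tag{20}$$
The derivative of this sum with respect to the shift $\varsigma=\sigma_p$ telescopes to $(-\varsigma)^p\partial^{p+1}f(\ell+\varsigma\mathbf 1)/p!$. By (18), changing the shift to $\sigma_{p+1}$ and adding the next term each cost at most
$$\sigma_p^{p+1}K^{p+2}\frac{(2p+2)!}{(p+1)!}\le K(2K\sigma)^{p+1}.$$
This is the required bound for small $\sigma$. The terms with $k\ge1$ in (20) sum to $O(1/p)$, which identifies the limit. ∎

For nondecreasing profiles with values in $[0,1]$, (F1) shows that these limits are the actual values of $u(0,0)$ and of the moments.

### C. Definability

A set or function is *definable* in a structure if it can be described using the basic functions of the structure, real constants, arithmetic, inequalities, Boolean operations and quantifiers over real numbers. The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals [18].

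We use the structure $\mathbb R_{\mathcal G}$ of van den Dries and Speissegger [19], which builds on Tougeron's description of multisummable functions [20]. We need only the following of its basic functions. Take $\Theta\in(\pi/2,\pi)$ and a nonempty set $\mathcal K\subset\{0,1\}^M\setminus\{0\}$. Let $\mathcal S_p$ consist of the $t\in\mathbb C^M$ with all $|t_i|<2$ such that, for every $k\in\mathcal K$,
$$\sum_ik_i|\arg t_i|<\Theta\qquad\text{or}\qquad\prod_i|t_i/2|^{k_i}<\frac1{p+1}.\tag{21}$$
Suppose that $g_p$ is bounded and holomorphic near $\mathcal S_p$, and that $\sum_pr^p\sup|g_p|<\infty$ for some $r>1$. If $\sum_pg_p$ is real on $[0,1]^M$, then its restriction to this cube is definable in $\mathbb R_{\mathcal G}$. So are real-analytic functions restricted to compact boxes.

**Theorem** (van den Dries and Speissegger [19]). *The structure $\mathbb R_{\mathcal G}$ is o-minimal, has analytic cell decomposition, and is polynomially bounded with field of exponents $\mathbb Q$.*

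The last statement means that a definable function near $0+$ is either eventually zero or asymptotic to $Ct^r$ with $C\ne0$ and $r\in\mathbb Q$. From now on, definable means definable in $\mathbb R_{\mathcal G}$.

**Lemma 9.** *Let $f(\ell,z)$ be scalar, summable and real at real points, with $z$ finite-dimensional. Then $f$ is definable on a neighborhood of the base point in $\{\ell\ge0,\ z\text{ real}\}$.*

*Proof.* Relabel the lengths so that exactly $\ell_1^0,\dots,\ell_r^0$ vanish. It suffices to treat each ordering of these lengths and each choice of signs for the deviations of the other coordinates.

On the region $\varepsilon\ge\ell_1\ge\dots\ge\ell_r\ge0$, substitute $\ell_j=\varepsilon t_1\cdots t_j$. Write each remaining coordinate as its base value $\pm\varepsilon t_i$. Take $\Theta=7\pi/12$. Let $\mathcal K$ consist of all unit vectors $e_i$ and the vectors $e_1+\dots+e_j$,  $j\le r$.

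Let $t\in\mathcal S_p$. For the indices $j\le r$ at which the first alternative in (21) holds, the arguments $\arg\ell_j$ together with zero have diameter less than $\Theta$. Adding $\sigma_p$ moves these arguments toward zero. For the other $j\le r$ we have $|\ell_j|<2^r\varepsilon/(p+1)$. For small $\varepsilon$, independently of $p$, these indices and all $j>r$ satisfy $|\arg(\ell_j+\sigma_p)|<\pi/24$.

The total diameter is less than $\Theta+\pi/12=2\pi/3$, so $\ell\in\mathcal D_p$. Take $g_0=f_0$ and $g_p=f_p-f_{p-1}$. ∎

## VII. Results

**Theorem 10.** *Let $\xi_\lambda$, $\lambda\in\Lambda$, be a family of Ising mixed $p$-spin models without a uniform field that satisfies the standing assumption. Then*
$$\lambda\mapsto F(\lambda)\qquad\text{and}\qquad(\lambda,t)\mapsto\mu_\lambda([0,t])$$
*are definable in $\mathbb R_{\mathcal G}$, on $\Lambda$ and on $\Lambda\times[0,1]$ respectively.*

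*Proof.* *Step 1: compactness.* Consider all decompositions supplied by Proposition 6, for all $\lambda$ and all prescribed cuts. Precede each by the discrete piece $[0,S_0]$, of height zero and possibly of length zero. We call the resulting triples $(\lambda,\ell,A)$ *exact*.

There are finitely many possible lists of kinds and orders of pieces. Fix one list. Its exact triples form a precompact set, since $A$ is uniformly Lipschitz on every piece. Let $(\lambda_0,\ell^0,A^0)$ lie in the closure. Then $A^0$ is nondecreasing and represents $\alpha_{\lambda_0}$. Its continuous pieces, including any that have collapsed, lie in $\mathcal U$ and satisfy $A^0=R$ and $|R_k|\ge c_0$.

*Step 2: finitely many variables.* Near each continuous piece, $q_\lambda(s)$ is holomorphic in $(\lambda,s)$. By Lemma 8, $R$ is therefore a summable function of $(\ell,\lambda,A)$ with values in the Lipschitz functions on these pieces. Its approximants $R^{[p]}$ are uniformly bounded for $\|A-A^0\|<\eta$. We choose $\eta$ small enough that $U$ and $R_1,\dots,R_{k_0}$ are summable on the same ball, and that $|R_k|\ge c_0/2$ on each piece of order $k$.

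Let $I$ be piecewise linear interpolation with mesh $1/J$. Define $I^\perp=\mathrm{id}-I$ on continuous pieces and $I^\perp=0$ on discrete pieces. Its norm from Lipschitz to continuous functions is at most $1/J$.

Let $c$ range over the finite-dimensional space of profiles that are piecewise linear on this mesh on continuous pieces and constant on discrete pieces. Consider
$$A=A^0+c+I^\perp\bigl(R(\ell,\lambda,A)-A^0\bigr).\tag{22}$$
For large $J$ the last term has norm at most $\eta/8$, also when $R$ is replaced by any $R^{[p]}$. By Cauchy's estimate, for $\|c\|<\eta/4$ the right side is a $1/4$-contraction of the ball $\|A-A^0\|\le\eta/2$.

The fixed points $A^{[p]}$ are holomorphic in $(\ell,\lambda,c)$, and $\|A^{[p+1]}-A^{[p]}\|\le K2^{-p}$. Thus the solution $A(\ell,\lambda,c)$ of (22) is summable. So are $U$ and the $R_j$ evaluated at this solution, again by Cauchy's estimate. Every exact triple close to the base solves (22) with $c=I(A-A^0)$.

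By Lemma 9, on a real neighborhood of $(\ell^0,\lambda_0,0)$ with $\ell\ge0$, the following are definable:

- the value $U$;
- the values of $A$ at the mesh points of all pieces, and of $R_0,\dots,R_{k_0}$ at those of continuous pieces;
- the integrals $\int LA\,q_\lambda(s(\theta))\,d\theta$ over continuous pieces.

*Step 3: admissibility.* In this neighborhood let $\mathcal Z$ be the definable set given by the following conditions.

1. $\lambda\in\Lambda$, $\ell_1=S_0$ and $\sum_j\ell_j=S$. The first height is zero, and $A(n)\le1$.
2. $A(j-)\le A(j+)$ at every cut.
3. $A=R$ at the mesh points of every continuous piece.
4. On a continuous piece of order $k$, both endpoint values of $R_1$ are nonnegative. For $1\le j<k$, the two endpoint values of $R_j$ have nonnegative product.

By (22), $A-R$ is piecewise linear on the mesh. Condition 3 thus gives $A=R$ throughout each continuous piece. There, Lemma 7 gives $\partial_\theta R_j=LR_{j+1}$.

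Since $R_k$ has no zero, $R_{k-1}$ is monotone. By condition 4 it does not change sign if $k\ge2$. Descending in this way gives $R_1\ge0$ on the whole piece. Hence every point of $\mathcal Z$ represents an admissible, nondecreasing $\alpha$. Conversely, every exact triple close to the base gives a point of $\mathcal Z$.

The value of $\mathcal P$ is definable on $\mathcal Z$. The only terms of (2) not covered by Step 2 come from discrete pieces. There $\int q\,ds$ is the increment of $t\xi'_\lambda(t)-\xi_\lambda(t)$ at $t=q_\lambda(s)$, which is definable.

*Step 4: minimization.* By compactness, finitely many sets $\mathcal Z$ account for all exact triples. Every point of their union gives an upper bound on $F(\lambda)$, and every exact triple attains it. Thus $F(\lambda)$ is the minimum of a definable function over the fiber of a definable set, so it is definable.

The subset on which $\mathcal P=F(\lambda)$ is then definable. By uniqueness, each of its points represents $\alpha_\lambda$. On this subset collect the triples $(\lambda,s(j),A(j+))$ with $j\ge1$ and $\ell_{j+1}>0$. Each lies on the graph of $\alpha_\lambda$. Every point of the graph over $[S_0,S)$ is obtained, because any prescribed point can be a cut. Finally, $\mu_\lambda([0,t])=\alpha_\lambda(\xi_\lambda'(t))$. ∎

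By Proposition 6, the support of $\mu_\lambda$ consists of finitely many points and intervals, and no atom lies inside an interval. Define the *type* of $\mu_\lambda$ to be the ordered list of these components, recording which are points, which are intervals, and which endpoints carry atoms. By the *order parameters* we mean the endpoints of the components and the masses of the atoms.

**Corollary 11 (finite phase diagram).** *Under the assumptions of Theorem 10, $\Lambda$ is a finite disjoint union of connected real-analytic submanifolds. On each of them the type is constant, and $F$ and all order parameters are real analytic.*

*Proof.* Only finitely many types occur. The set of parameters of a given type, and the order parameters on it, are described by first-order formulas in $\mu_\lambda([0,t])$. Apply analytic cell decomposition. ∎

**Corollary 12 (transitions in temperature).** *Let $\xi(t)=\sum_{p\ge1}c_pt^p$ have nonnegative coefficients, radius of convergence greater than one, and $\xi''\not\equiv0$. Consider the Ising model with covariance function $\beta^2\xi$ and no uniform field.*

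*(a) Every compact interval of $\beta$ in $(0,\infty)$ contains a finite set outside which the type is locally constant and $F$ and all order parameters are real analytic.*

*(b) Let $\beta_c>0$, and let $O(\beta)$ be any real polynomial in $\beta$, the order parameters, $F$ and the derivatives of $F$. On each side of $\beta_c$, either $O$ vanishes identically near $\beta_c$, or*
$$O(\beta)\sim C|\beta-\beta_c|^r\qquad\text{with }C\ne0,\ r\in\mathbb Q .$$

*(c) If $\xi$ ranges over a family satisfying the standing assumption, the number of exceptional points in (a) is bounded uniformly over that family.*

*Proof.* Part (a) is Corollary 11 in dimension one. The function $O$ is definable, so (b) follows from the statement on exponents in Ref. [19]. For (c), apply cell decomposition to the family $\beta^2\xi_\lambda$, with $\beta$ as the last coordinate. A line of fixed $\lambda$ meets each of the finitely many cells in at most one point or one interval. ∎

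In particular, an atom, a gap or a continuous part that appears at a transition cannot be exponentially small in $1/|\beta-\beta_c|$. Its size has a rational exponent, with no logarithmic factor in the leading term.

## VIII. Conclusions

We have justified two assumptions behind perturbative studies of transitions between discrete and continuous RSB, for Ising models with an analytic mixture and no uniform field. At positive temperature, each transition is bordered on both sides by a phase of fixed type, and the order parameters follow power laws there. No genericity or nondegeneracy condition is needed. The exact solution is obtained locally from finitely many variables, through the geometrically convergent approximations (20) and (22).

The theorem does not give the number of transitions or the values of the exponents, since the proof uses compactness. It does not exclude accumulation of transitions as $\beta\to\infty$. It also does not cover a uniform magnetic field. In that case the Gaussians in Lemma 3 are no longer centered, and the sign argument in Proposition 4 does not apply. Potts and quadrupolar glasses would need a replacement for Lemma 1 as well.
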